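\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Retraction-based Hermite interpolation of arbitrary order\\ and the choice of anchor points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The retraction-based Hermite (RH) scheme of S\'eguin and Kressner interpolates points and velocities on a manifold by a cubic de Casteljau algorithm, each step of which applies a retraction at some anchor point. Its fourth-order convergence was proved under the assumption that the derivatives of the interpolant stay bounded as the step size $h$ tends to zero. This work removes the assumption, extends the result to every degree $n$, and determines which anchors keep the derivatives bounded. Suppose that on each level of the algorithm the anchor parameters are affine in the index and in time, as they are in the RH scheme. Then, for every smooth retraction, every $C^{n+1}$ curve, small $h$, and any $n+1$ sufficiently close and possibly repeated nodes, an interpolant exists. On a neighborhood of fixed size, its error is at most a constant times the modulus of the nodal polynomial, uniformly in $h$ and in the nodes. Conversely, for $n\ge3$, no other smooth anchors keep all derivatives bounded for every retraction, and no other polynomial anchors satisfy this uniform error bound for every retraction. For cubic Hermite interpolation we compute the leading error term and show that one linear identity among the anchors decides between order four and order three, unless a cubic invariant of the retraction vanishes along the curve. Finally, on fine meshes with bounded ratios of adjacent steps, points and velocities of a smooth curve are interpolated to any prescribed order without evaluating any derivative of the retraction or its inverse.
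\end{abstract}

\section{Introduction}

Curves of orthonormal frames, subspaces and low-rank matrices appear in model reduction, in numerical continuation and in the time integration of matrix differential equations. Often such a curve is known only through its values and velocities at a few parameters, and it has to be reconstructed without leaving the manifold. On many matrix manifolds geodesics between two points are expensive to compute, while a retraction and its inverse are cheap. S\'eguin and Kressner~\cite{SK} designed a Hermite interpolation method for this situation, the RH scheme, which has since been used to build a low-rank integrator~\cite{SCK}. This work is about the accuracy of that method and of its analogues of higher degree.

\paragraph{Related work.} Error estimates for manifold interpolation are available for three kinds of constructions.

(i) Variational splines minimize the covariant acceleration. Hardering and Wirth~\cite{HW} proved that cubic Riemannian splines on uniform grids converge with order four.

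(ii) Tangent space methods interpolate in one chart, given by the Riemannian logarithm or by an inverse retraction, and inherit the order of the underlying Euclidean method~\cite{Zim,JVVV,JZ}. To match velocities, they need the differential of the chart.

(iii) Recursive methods replace each linear interpolation in a classical algorithm by a manifold curve. The de Casteljau algorithm was treated with geodesics in~\cite{PR,CKS,PN} and with more general curves in~\cite{NP,KMSB}. For Neville's algorithm with geodesics on the Grassmann manifold and $n+1$ equispaced simple nodes, Leung~\cite{Leung} obtains order $n+1$.

The RH scheme is of the third kind. Each of its steps interpolates linearly in the tangent space at an anchor point, whose position is a free parameter. The main result of~\cite[Theorem~17]{SK} is an $O(h^4)$ error bound for $C^4$ curves under two hypotheses. The first is a positive lower bound on a convexity radius along the curve. The second is that the covariant derivatives of orders $2$, $3$, $4$ of the interpolant are bounded uniformly in $h$. The second hypothesis was checked there only numerically. The experiments in~\cite[Section~5.2.5]{SK} show that it fails, and that one order is lost, when a single anchor is moved. Finding a criterion that separates good anchors from bad ones was left open.

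A related sensitivity is known for manifold subdivision schemes, which are analyzed through their proximity to linear schemes~\cite{WD}. Nava-Yazdani and Yu~\cite{NY} and Duchamp, Xie and Yu~\cite{DXY} showed that the smoothness of single basepoint schemes depends on a cubic tensor associated with the retraction. The idea that such a tensor is the first obstruction is theirs, and the invariant $T$ below plays the corresponding role for interpolation.

\paragraph{Contribution.} We consider the algorithm in an arbitrary degree $n$ and call its anchors \emph{affine} if, on each level, they are an affine function of the index and the curve parameter. We prove the following.
\begin{itemize}[label=-]
\item With affine anchors, any smooth retraction and any $C^{n+1}$ curve, interpolation at $n+1$ sufficiently close nodes $\tau_j$ is possible for small $h$, and the error is at most $\kappa\prod_j|\tau-\tau_j|$ (Theorem~\ref{thm:main}). The nodes may coincide, and $\kappa$ depends neither on them nor on $h$. All derivatives of the interpolant are bounded. For $n=3$ this gives~\cite[Theorem~17]{SK} without either hypothesis, together with estimates for derivatives and for extrapolation.
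\item The problem treated in~\cite{SK} can be solved with order $n+1$ from the same data, on every sufficiently fine mesh. If the ratios of adjacent steps are bounded, a fixed number of retractions and inverse retractions per interval suffices (Corollary~\ref{cor:problem}).
\item In the cubic case the bounded derivatives hypothesis is equivalent to fourth-order convergence, and we give an explicit necessary and sufficient condition for both (Theorem~\ref{thm:cubic}). This answers the question left open in~\cite{SK}.
\item For every $n\ge3$, the affine anchors are the only smooth ones that keep all derivatives bounded for every retraction. They are also the only polynomial ones for which the error bound of Theorem~\ref{thm:main} holds for every retraction (Theorem~\ref{thm:converse}).
\end{itemize}
With geodesics the anchors have no effect, so these questions do not arise. With a general retraction, a natural choice of anchors gives only order three, however large $n$ is (Section~\ref{s:examples}). As in~\cite{SK,Leung}, the error estimate comes from a derivative bound and the Euclidean remainder formula. Our derivative bound rests on a change of variables in which the algorithm extends smoothly to $h=0$.

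\paragraph{Outline.} Section~\ref{s:algorithm} defines the scheme of degree $n$, and Section~\ref{s:local} gives two local descriptions of it. The error analysis is in Section~\ref{s:analysis}. Section~\ref{s:anchors} contains the criteria for the anchors, which Section~\ref{s:examples} applies to the manifolds and schemes tested in~\cite{SK}.

\paragraph{Mathematical setting.} Let $\M$ be a smooth connected Riemannian manifold of dimension $D\geq1$ with distance $d$. A retraction is a smooth map $(x,v)\mapsto R_x(v)\in\M$, defined near the zero section of $T\M$, with $R_x(0)=x$ and $\D R_x(0)=I$. The map $(x,v)\mapsto(x,R_x(v))$ is a diffeomorphism from an open neighborhood of the zero section onto an open neighborhood of the diagonal of $\M\times\M$~\cite[Corollary~10.27]{Boumal}. We fix such neighborhoods and call an expression \emph{well-defined} if it evaluates $R$ and $R^{-1}$ only there.

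For a curve $H$, we write $\D^jH/\dd\tau^j$ for the $(j-1)$-fold covariant derivative of $\dot H$. In a chart it equals $H^{(j)}$ plus a polynomial in $H',\dots,H^{(j-1)}$ whose coefficients depend smoothly on $H$. Hence, in a compact subset of a chart, the covariant derivatives of orders $1,\dots,m$ are bounded if and only if the coordinate derivatives of these orders are.

We denote by $\Pol_m$ the polynomials of degree at most $m$, and by $B_i^m(s)=\binom mi s^i(1-s)^{m-i}$ the Bernstein polynomials. They satisfy
\begin{equation}\label{eq:moments}
\sum_{i=0}^m B_i^m(s)\binom ij=\binom mj s^j .
\end{equation}
Two curves \emph{agree at the nodes} $\tau_0,\dots,\tau_n$ if, at a node listed $m$ times, their derivatives of orders $0,\dots,m-1$ coincide. For $C^n$ curves in $\R^D$ this is equivalent to equality of the divided differences at $\tau_0,\dots,\tau_j$ for $j=0,\dots,n$. These are given by the Hermite--Genocchi formula~\cite{deBoor}
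\begin{equation}\label{eq:HG}
f[\tau_0,\dots,\tau_j]=\int_{\Sigma_j}f^{(j)}(\theta_0\tau_0+\dots+\theta_j\tau_j)\,\dd\theta,
\end{equation}
where $\Sigma_j$ is the standard simplex, with total measure $1/j!$. Our motivating problem is that of~\cite{SK}.

\begin{problem}\label{problem}
Let $0=t_0<\dots<t_N=1$, and let $p_i=\gamma(t_i)$ and $v_i=\dot\gamma(t_i)$ be samples of a curve $\gamma:[0,1]\to\M$. Construct from these samples a $C^1$ curve $H$ with $H(t_i)=p_i$ and $\dot H(t_i)=v_i$ for all $i$.
\end{problem}

\section{De Casteljau algorithm with retractions in arbitrary degree}\label{s:algorithm}

\subsection{Anchors}

The building block is the endpoint retraction curve of~\cite[Definition~2]{SK}, in which we allow all real $r$ and $s$:
\begin{equation}\label{eq:cr}
c_r(s;x,y)=R_q\big((1-s)R_q^{-1}(x)+sR_q^{-1}(y)\big),\qquad q=R_x\big(rR_x^{-1}(y)\big).
\end{equation}
It follows from the definition that
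\begin{equation}\label{eq:crends}
\begin{aligned}
c_r(0;x,y)&=x, &\qquad \partial_sc_0(0;x,y)&=R_x^{-1}(y),\\
c_r(1;x,y)&=y, &\qquad \partial_sc_1(1;x,y)&=-R_y^{-1}(x).
\end{aligned}
\end{equation}

\begin{definition}\label{def:curve}
\emph{Anchors} of degree $n$ are smooth functions $r_i^k:[0,1]\to\R$, for $k=1,\dots,n$ and $i=0,\dots,n-k$. Polynomial anchors are regarded as functions on $\R$. Given control points $b=(b_0,\dots,b_n)$ in $\M$, set
\begin{equation}\label{eq:recursion}
\beta_i^0(s)=b_i,\qquad \beta_i^k(s)=c_{r_i^k(s)}\big(s;\beta_i^{k-1}(s),\beta_{i+1}^{k-1}(s)\big),\qquad \beta(s;b)=\beta_0^n(s).
\end{equation}
The anchors are \emph{affine} if there are real numbers $\lambda_k,\mu_k,\nu_k$ such that
\begin{equation}\label{eq:affine}
r_i^k(s)=\lambda_k+\mu_k i+\nu_k s\qquad\text{for all }k,i,s.
\end{equation}
They are \emph{clamped} if $r_0^k(0)=0$ and $r_{n-k}^k(1)=1$ for all $k$.
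\end{definition}

The \emph{standard anchors}
\begin{equation}\label{eq:standard}
r_i^k(s)=\frac{i}{n-k}\quad(k<n),\qquad r_0^n(s)=s
\end{equation}
are affine and clamped. For $n=3$ the three levels are $(0,\frac12,1)$, $(0,1)$ and $s$, which is exactly the RH scheme. More generally, every scheme allowed by~\cite[Proposition~4]{SK} has clamped anchors. In the notation of that paper, its levels are
\begin{equation}\label{eq:SKfamily}
\big(0,\,r_1(s),\,1\big),\qquad \big(r_{01}(s,s),\,r_{12}(s,s)\big),\qquad r_{012}(s,s,s).
\end{equation}
The endpoint formulas of~\cite{SK} carry over to every degree.

\begin{proposition}\label{prop:ends}
If the anchors are clamped and $\beta$ is well-defined on $[0,1]$, then
\[
\beta(0)=b_0,\qquad \beta(1)=b_n,\qquad \dot\beta(0)=nR_{b_0}^{-1}(b_1),\qquad \dot\beta(1)=-nR_{b_n}^{-1}(b_{n-1}).
\]
\end{proposition}
\begin{proof}
By~\eqref{eq:crends}, $\beta_i^k(0)=b_i$ and $\beta_i^k(1)=b_{i+k}$. Since $c_r(0;x,y)=x$ for all $r,x,y$, the chain rule gives
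$\dot\beta_0^k(0)=\dot\beta_0^{k-1}(0)+\partial_sc_0(0;b_0,b_1)$. In the same way,
$\dot\beta_{n-k}^k(1)=\dot\beta_{n-k+1}^{k-1}(1)+\partial_sc_1(1;b_{n-1},b_n)$. Sum over $k$ and use~\eqref{eq:crends}.
\end{proof}

\subsection{The RH interpolation scheme of degree $n$}\label{ss:scheme}

\begin{definition}
Let $h>0$, and let $\tau_0=t,\tau_1,\dots,\tau_n$ be nodes, not necessarily ordered or distinct. An \emph{RH interpolant} of $\gamma$ is a curve $H(\tau)=\beta\big((\tau-t)/h;b\big)$ that agrees with $\gamma$ at these nodes.
\end{definition}

For $n=3$, clamped anchors and the nodes $t,t,t+h,t+h$, Proposition~\ref{prop:ends} leaves only one choice of control points:
\begin{equation}\label{eq:cubicpoints}
b_0=\gamma(t),\quad b_1=R_{b_0}\big(\tfrac h3\dot\gamma(t)\big),\quad b_2=R_{b_3}\big(-\tfrac h3\dot\gamma(t+h)\big),\quad b_3=\gamma(t+h).
\end{equation}
We denote the resulting curve by $H_h$. It is the interpolant studied in~\cite{SK}.

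To solve Problem~\ref{problem} with degree $n\ge3$, we use the standard anchors. For each interval $[t_i,t_{i+1}]$, of length $h_i$, choose $n-1$ consecutive mesh points that include $t_i$ and $t_{i+1}$. Take $t=t_i$ and $h=h_i$, count $t_i$ and $t_{i+1}$ twice, and count the other $n-3$ points once. Write these other points as $t_i+s_lh_i$ and the corresponding samples as $\tilde p_l$, for $l=1,\dots,n-3$. The matrix
\[
G=\big(B_j^n(s_l)\big)_{l=1,\dots,n-3;\ j=2,\dots,n-2}
\]
is invertible, because $B_2^n,\dots,B_{n-2}^n$ is a basis of $s^2(1-s)^2\Pol_{n-4}$ and the $s_l$ are distinct and different from $0$ and $1$.

Four control points are given by Proposition~\ref{prop:ends}. Algorithm~\ref{alg} approximates the others by defect correction~\cite{Stetter}. For $n=3$ its loop is void. Whatever the inner control points are, the pieces match $p_i$ and $v_i$ exactly.

\begin{algorithm}[ht]
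\caption{Control points of degree $n$ on $[t_i,t_{i+1}]$}\label{alg}
\begin{algorithmic}[1]
\State $b_0=p_i$, \ $b_1=R_{p_i}(h_iv_i/n)$, \ $b_{n-1}=R_{p_{i+1}}(-h_iv_{i+1}/n)$, \ $b_n=p_{i+1}$;
\State $w_j=0\in T_{p_i}\M$ and $b_j=p_i$ for $j=2,\dots,n-2$;
\For{$m=1,\dots,\lceil n/2\rceil$}
\State $w\gets w+G^{-1}\big(R_{p_i}^{-1}(\tilde p_l)-R_{p_i}^{-1}(\beta(s_l;b))\big)_{l=1}^{n-3}$;
\State $b_j\gets R_{p_i}(w_j)$ for $j=2,\dots,n-2$;
\EndFor
\State \Return $b$;
\end{algorithmic}
\end{algorithm}

\section{Local structure of the algorithm}\label{s:local}

\subsection{Smooth extension to step size zero}

Each differentiation of $\beta((\tau-t)/h;b)$ produces a factor $1/h$. We show that for affine anchors these factors cancel when the control points are samples of a polynomial with bounded coefficients. Fix a chart and identify its domain with an open set $U\subset\R^D$ and $TU$ with $U\times\R^D$.

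\begin{lemma}\label{lem:step}
There is a smooth map $C(\rho,\sigma,h,x,w)$ with values in $U$, defined on an open neighborhood of $\{(0,0,0)\}\times U\times\R^D$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item At every point of this neighborhood with $h\neq0$, the expression $c_{\rho/h}(\sigma/h;x,x+hw)$ is well-defined and equals $C(\rho,\sigma,h,x,w)$.
\item Near $\rho=\sigma=0$ we have $C(\rho,\sigma,0,x,w)=x+\sigma w+\sigma^2\tilde C(\rho,\sigma,x,w)$ with $\tilde C$ smooth.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W(z)=\int_0^1\D R_z^{-1}(x+\theta hw)[w]\,\dd\theta$, so that $R_z^{-1}(x+hw)=R_z^{-1}(x)+hW(z)$. Define
\[
q=R_x\big(\rho W(x)\big),\qquad C=R_q\big(R_q^{-1}(x)+\sigma W(q)\big).
\]
For $\rho=\sigma=h=0$ we have $q=x$, the retraction is evaluated on the zero section, and its inverse is evaluated on the diagonal. The formulas therefore define a smooth map on a neighborhood of these points. Inserting $r=\rho/h$, $s=\sigma/h$ and $y=x+hw$ into~\eqref{eq:cr} gives (i).

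For $h=0$ we have $W(q)=\D R_q^{-1}(x)[w]$. Hence, at $\sigma=0$,
\[
C=x,\qquad \partial_\sigma C=\D R_q(R_q^{-1}(x))\,\D R_q^{-1}(x)[w]=w .
\]
Taylor's formula gives (ii).
\end{proof}

For $a=(a_0,\dots,a_n)\in\mathcal A:=U\times(\R^D)^n$, let $g_a(u)=\sum_{j=0}^na_ju^j$.

\begin{proposition}\label{prop:blowup}
Assume that the anchors are affine. There is a smooth map $F(\sigma,h,a)$, defined on an open neighborhood of $\{(0,0)\}\times\mathcal A$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item At every point of this neighborhood with $h\ne0$, the curve with control points $b_i=g_a(ih)$ is well-defined at $\sigma/h$, and $\beta(\sigma/h;b)=F(\sigma,h,a)$.
\item There are smooth maps $\Theta_j$, with $\Theta_0=0$, such that
\begin{equation}\label{eq:triangular}
\frac1{j!}\partial_\sigma^jF(0,0,a)=\frac{n!}{(n-j)!}\,a_j+\Theta_j(a_0,\dots,a_{j-1}),\qquad j=0,\dots,n.
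\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
Define maps $F_k(u,\sigma,h,a)$ by $F_0=g_a(u)$ and
\[
F_k=C\Big(\lambda_kh+\mu_ku+\nu_k\sigma,\ \sigma,\ h,\ F_{k-1},\ \int_0^1\partial_uF_{k-1}(u+\theta h,\sigma,h,a)\,\dd\theta\Big).
\]
By induction, $F_k$ is smooth on an open neighborhood of $\{(0,0,0)\}\times\mathcal A$, and $F_k(0,0,0,a)=a_0$. For $u=ih$ and $h\ne0$, the first argument of $C$ equals $h\,r_i^k(\sigma/h)$ by~\eqref{eq:affine}. The last argument is the difference quotient of $F_{k-1}$ between $ih$ and $(i+1)h$. Lemma~\ref{lem:step}(i) and induction on $k$ thus give
\[
\beta_i^k(\sigma/h)=F_k(ih,\sigma,h,a)
\]
for all $k,i$, provided that $(\sigma,h,a)$ lies in a sufficiently small neighborhood of $\{(0,0)\}\times\mathcal A$. This proves (i) with $F(\sigma,h,a)=F_n(0,\sigma,h,a)$.

For $h=0$, Lemma~\ref{lem:step}(ii) turns the recursion into
\[
F_k=(1+\sigma\partial_u)F_{k-1}+\sigma^2\,\tilde C\big(\mu_ku+\nu_k\sigma,\sigma,F_{k-1},\partial_uF_{k-1}\big).
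\]
Let $F_k^{[j]}$ be the homogeneous part of degree $j$ in the Taylor expansion of $F_k$ with respect to $(u,\sigma)$ at $(0,0)$. The operator $1+\sigma\partial_u$ preserves degrees. Because of the factor $\sigma^2$, the part of degree $j$ of the last term is a smooth function of $F_{k-1}^{[0]},\dots,F_{k-1}^{[j-1]}$, and it vanishes for $j\le1$. By induction on $k$, for $j\leq n$ the coefficients of
\[
F_k^{[j]}-(1+\sigma\partial_u)^k(a_ju^j)
\]
are smooth functions of $a_0,\dots,a_{j-1}$ alone, and they vanish for $j=0$. Finally, $(1+\sigma\partial_u)^nu^j$ equals $\binom nj j!\,\sigma^j$ at $u=0$, which gives~\eqref{eq:triangular}.
\end{proof}

\subsection{The cubic term}\label{ss:cubicterm}

We now allow arbitrary anchors and work in the \emph{retraction chart} $R_p^{-1}$ at a point $p$, which takes values in $T_p\M$. With a local orthonormal frame, these charts depend smoothly on $p$. All estimates below are therefore uniform for $p$ in a compact set, as is the local equivalence between $d$ and the Euclidean distance of the chart.

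We write $O_m$ for a smooth function whose Taylor expansion at the origin, with respect to the points and vectors involved, starts at degree $m$ or higher. It may depend smoothly on $p$, and on $r$ and $s$ in compact intervals.

In the retraction chart, $R_0(v)=v$. Thus $R_x(v)-x-v$ vanishes for $x=0$, and it vanishes to second order in $v$ at $v=0$. It follows that
\begin{equation}\label{eq:A}
R_x(v)=x+v+A_p(x;v)+O_4,
\end{equation}
where $A_p(x;v)$ is linear in $x$ and quadratic in $v$. We define the \emph{cubic invariant} of the retraction by
\[
T_p(v)=A_p(v;v)\in T_p\M,\qquad v\in T_p\M .
\]

Given control points in the chart, let $x_i^k(s)$ be the points of the Euclidean de Casteljau algorithm, and let $\Delta_i^k=x_{i+1}^{k-1}-x_i^{k-1}$.

\begin{lemma}\label{lem:cubicterm}
Let $s$ range over a compact interval on which the anchors are defined. For control points close enough to the origin of the retraction chart, $\beta$ is well-defined and
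\begin{equation}\label{eq:expansion}
\beta(s;b)=\sum_{i=0}^nB_i^n(s)b_i-s(1-s)\sum_{k=1}^n\sum_{i=0}^{n-k}B_i^{n-k}(s)\,A_p\big(x_i^{k-1}+r_i^k\Delta_i^k;\Delta_i^k\big)+O_4 .
\end{equation}
In particular, $\Ncal(s,b):=\beta(s;b)-\sum_iB_i^n(s)b_i$ satisfies, for every $j\geq0$,
\begin{equation}\label{eq:lipschitz}
\|\partial_s^j\Ncal(s,b)-\partial_s^j\Ncal(s,b')\|\le C_j\max\{\|b\|,\|b'\|\}^2\,\|b-b'\| .
\end{equation}
\end{lemma}
\begin{proof}
For $b=0$, all evaluations in~\eqref{eq:recursion} take place on the zero section or on the diagonal. By compactness, $\beta$ is well-defined and smooth for small $b$.

Inverting~\eqref{eq:A} gives $R_x^{-1}(y)=y-x-A_p(x;y-x)+O_4$. Put $w=y-x$ and $A=A_p(x+rw;w)$. The anchor point in~\eqref{eq:cr} is $q=x+rw+O_3$, so the argument of $R_q$ is
\[
x+sw-q-\big[(1-s)r^2+s(1-r)^2\big]A+O_4 .
\]
Its linear part is $(s-r)w$. Applying $R_q$ therefore adds $q+(s-r)^2A+O_4$. Since $(s-r)^2-(1-s)r^2-s(1-r)^2=-s(1-s)$, we obtain
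\begin{equation}\label{eq:crexp}
c_r(s;x,y)=(1-s)x+sy-s(1-s)A_p(x+rw;w)+O_4 .
\end{equation}
Now insert~\eqref{eq:crexp} into~\eqref{eq:recursion}. Up to $O_4$, the cubic term created in step $(k,i)$ passes through the remaining $n-k$ levels linearly, and so it acquires the weight $B_i^{n-k}(s)$. This is~\eqref{eq:expansion}. Finally, $\partial_s^j\Ncal=O_3$, so its differential with respect to $b$ is $O(\|b\|^2)$, which gives~\eqref{eq:lipschitz}.
\end{proof}

By~\eqref{eq:crexp}, $\partial_rc_r(s;x,y)=-s(1-s)T_p(y-x)+O_4$. Thus $T$ measures the influence of the anchor. It vanishes for the exponential map, for which $c_r$ does not depend on $r$.

\section{Analysis of RH interpolation}\label{s:analysis}

\subsection{Well-posedness and interpolation error}

\begin{theorem}\label{thm:main}
Let $n\ge1$, let the anchors be affine, and let $\gamma\in C^{n+1}([0,1],\M)$. There are positive constants $\delta,\kappa,L_1,L_2,\dots$ with the following property. For every $t\in[0,1]$, every $0<h\le\delta$, and all nodes $\tau_0=t,\tau_1,\dots,\tau_n$ in
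\[
J_t=[t-\delta,t+\delta]\cap[0,1],
\]
there is an RH interpolant $H$ of $\gamma$ that is well-defined on $J_t$ and satisfies:
\begin{enumerate}[label=(\roman*)]
\item $d(\gamma(\tau),H(\tau))\le\kappa\prod_{j=0}^n|\tau-\tau_j|$ for all $\tau\in J_t$;
\item $\|\D^jH/\dd\tau^j\|\le L_j$ on $J_t$ for every $j\ge1$;
\item for every smooth $f:\M\to\R$ and every interval $I\subset J_t$ that contains the nodes,
\[
\big|(f\circ H-f\circ\gamma)^{(j)}\big|\le\kappa_f\,|I|^{n+1-j}\quad\text{on }I,\qquad j=0,\dots,n+1;
\]
\item $d(\gamma(t),b_i)\le\kappa h$ for all control points.
\end{enumerate}
The constants depend only on $\M$, $R$, $\gamma$ and the anchors, and $\kappa_f$ also on $f$.
\end{theorem}

No relation between $h$ and the distances of the nodes is required. For an embedded manifold, taking the ambient coordinates as $f$ in (iii) bounds the derivative errors measured in~\cite[Section~5]{SK}.

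\begin{proof}
By compactness of $[0,1]$, it suffices to prove the statement for all $t$ near a given $t^*$. Choose a chart $U$ around $\gamma(t^*)$ and a closed Euclidean ball $K\subset U$ centered at $\gamma(t^*)$. Let $F$ be the map of Proposition~\ref{prop:blowup}.

\emph{Existence.} For $\boldsymbol\sigma=(\sigma_0,\dots,\sigma_n)$, define
\[
\Psi(\boldsymbol\sigma,h,a)=\big(F(\cdot,h,a)[\sigma_0,\dots,\sigma_j]\big)_{j=0}^n .
\]
By~\eqref{eq:HG}, $\Psi$ is smooth near $\{(0,0)\}\times\mathcal A$, and the components of $\Psi(0,0,a)$ are the expressions in~\eqref{eq:triangular}. Let $y^*=(\gamma^{(j)}(t^*)/j!)_{j=0}^n$. The system $\Psi(0,0,a)=y^*$ is triangular with nonzero diagonal coefficients. Hence it has a unique solution $a^*\in\mathcal A$, with $a_0^*=\gamma(t^*)$, and $\partial_a\Psi(0,0,a^*)$ is invertible.

Choose a closed ball $\mathcal B\subset\mathcal A$ centered at $a^*$ and $\delta>0$ so small that $F$ is defined on the compact set $Q=[-\delta,\delta]^2\times\mathcal B$, and that $F(\sigma,h,a)$ and the points $g_a(ih)$ lie in $K$ for $(\sigma,h,a)\in Q$. We also require $\gamma(\tau)\in K$ for $|\tau-t^*|\le2\delta$. By the implicit function theorem, for $(\boldsymbol\sigma,h,y)$ near $(0,0,y^*)$ the equation $\Psi(\boldsymbol\sigma,h,a)=y$ has a solution $a\in\mathcal B$ that depends continuously on $(\boldsymbol\sigma,h,y)$. We apply this with
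\[
\sigma_j=\tau_j-t,\qquad y=\big(\gamma[\tau_0,\dots,\tau_j]\big)_{j=0}^n .
\]
By~\eqref{eq:HG}, $y$ tends to $y^*$ as the nodes tend to $t^*$. After decreasing $\delta$, we therefore obtain a solution for all $|t-t^*|\le\delta$, all $0<h\le\delta$ and all nodes in $J_t$. By Proposition~\ref{prop:blowup}(i), the control points $b_i=g_a(ih)$ yield the curve
\[
H(\tau)=F(\tau-t,h,a),
\]
which is well-defined on $J_t$ and agrees with $\gamma$ at the nodes.

\emph{Estimates.} Every derivative of $F$ is bounded on $Q$, which proves (ii). Since $K$ is compact and convex, $d(x,y)\le C\|x-y\|$ on $K$. Together with $b_0=H(t)=\gamma(t)$ and $\|b_i-b_0\|\le Ch$, this proves (iv).

In the chart, $E=\gamma-H$ vanishes at the nodes and has a uniformly bounded derivative of order $n+1$. Newton's formula gives
\begin{equation}\label{eq:newton}
E(\tau)=E[\tau_0,\dots,\tau_n,\tau]\prod_{j=0}^n(\tau-\tau_j),
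\end{equation}
and (i) follows from~\eqref{eq:HG}. Likewise, $e=f\circ H-f\circ\gamma$ vanishes at the nodes and $e^{(n+1)}$ is uniformly bounded. By Rolle's theorem, $e^{(j)}$ has a zero in $I$ for each $j\le n$. Hence $\sup_I|e^{(j)}|\le|I|\sup_I|e^{(j+1)}|$, which proves (iii).
\end{proof}

The order in (i) cannot be improved. Fix $t=t^*$ and let $h\to0$ and $\tau,\tau_j\to t^*$. Then $a\to a^*$, and the divided difference in~\eqref{eq:newton} tends to
\[
\frac{\gamma^{(n+1)}(t^*)-\partial_\sigma^{n+1}F(0,0,a^*)}{(n+1)!}.
\]
The vector $a^*$ depends only on the derivatives of $\gamma$ at $t^*$ up to order $n$. Once these are fixed, the limit is nonzero for all but one value of $\gamma^{(n+1)}(t^*)$.

The interpolant is also locally unique. Fix $\Lambda>0$, and suppose that the nodes lie within $\Lambda h$ of $t$ and that two sets of control points $b,b'$ within $\Lambda h$ of $\gamma(t)$ both give RH interpolants. In the retraction chart at $\gamma(t)$, the polynomial $\sum_iB_i^n(b_i-b_i')$ then agrees with $\Ncal(\cdot,b')-\Ncal(\cdot,b)$ at the scaled nodes $(\tau_j-t)/h$. Its Newton form, \eqref{eq:HG} and~\eqref{eq:lipschitz} give $\|b-b'\|\le Ch^2\|b-b'\|$. Hence $b=b'$ for small $h$.

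\subsection{Consequences for Hermite interpolation}

\begin{corollary}\label{cor:cubic}
Let $\gamma\in C^4([0,1],\M)$, $n=3$, and let the anchors be standard. For $0<h\le\delta$ and $t\in[0,1-h]$, the interpolant $H_h$ of~\cite{SK} is well-defined on $J_t$, its covariant derivatives of every order are bounded uniformly in $t$ and $h$, and
\[
d(\gamma(\tau),H_h(\tau))\le\kappa\,(\tau-t)^2(\tau-t-h)^2,\qquad\tau\in J_t .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with the nodes $t,t,t+h,t+h$. By Proposition~\ref{prop:ends}, the control points are those in~\eqref{eq:cubicpoints}.
\end{proof}

On $[t,t+h]$ the bound is $\kappa h^4/16$. The corollary also covers the extrapolation to $t+2h$ that is used as a predictor in~\cite[Section~5.3]{SK}. Similarly, for $n=2m+1$ and nodes of multiplicity $m+1$ at both ends of each interval, Theorem~\ref{thm:main} gives a $C^m$ interpolant of order $2m+2$. That construction needs higher derivatives as data, whereas the next one does not.

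\begin{corollary}\label{cor:problem}
Let $n\ge3$ and $\gamma\in C^{n+1}([0,1],\M)$, and let $h=\max_ih_i$ be sufficiently small.
\begin{enumerate}[label=(\roman*)]
\item With the nodes of Section~\ref{ss:scheme}, the interpolants of Theorem~\ref{thm:main} form a solution $H$ of Problem~\ref{problem} such that
\[
\max_{\tau\in[0,1]}d(\gamma(\tau),H(\tau))\le Ch^{n+1}.
\]
Moreover, $|(f\circ H-f\circ\gamma)^{(j)}|\le C_fh^{n+1-j}$ on each mesh interval, for smooth $f$ and $j\le n+1$. The constants and the bound on $h$ do not depend on the mesh.
\item If $\Lambda^{-1}\le h_{i+1}/h_i\le\Lambda$ for all $i$, the same holds for the curve whose control points are computed by Algorithm~\ref{alg}. The constants and the bound on $h$ then also depend on $\Lambda$.
\end{enumerate}
\end{corollary}
\begin{proof}
The nodes of each piece lie in an interval of length at most $(n-2)h$, so (i) follows from Theorem~\ref{thm:main}.

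For (ii), we work in the retraction chart at $p_i$, in which $w_j=b_j$. The numbers $s_l$ are bounded, and they are bounded away from each other and from $0$ and $1$. Hence $G^{-1}$ is uniformly bounded. Let $b^*$ be the control points from (i), and let $w^*$ denote the inner ones. Then $\|b^*\|\le Ch_i$ by Theorem~\ref{thm:main}(iv). By Proposition~\ref{prop:ends}, $b$ and $b^*$ share the four outer control points. Since $\tilde p_l=\beta(s_l;b^*)$, one pass through the loop replaces $w-w^*$ by
\[
w-w^*+G^{-1}\big(\beta(s_l;b^*)-\beta(s_l;b)\big)_l=G^{-1}\big(\Ncal(s_l,b^*)-\Ncal(s_l,b)\big)_l .
\]
Initially $\|w-w^*\|=O(h_i)$. By Lemma~\ref{lem:cubicterm} and induction, for small $h$ all passes are well-defined and $\|w-w^*\|=O(h_i^{2m+1})$ after $m$ of them. The output thus satisfies $\|b-b^*\|=O(h_i^{n+1})$.

As $\beta$ is smooth in $(s,b)$, the difference $\beta(\cdot;b)-\beta(\cdot;b^*)$ is $O(h_i^{n+1})$ on $[0,1]$ together with its $s$-derivatives, and the same holds after composition with $f$. The $j$th derivative with respect to $\tau$ is therefore $O(h_i^{n+1-j})$, and the estimates follow from (i). The interpolation conditions of Problem~\ref{problem} hold by Proposition~\ref{prop:ends}.
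\end{proof}

\section{The choice of anchors}\label{s:anchors}

\subsection{An exact criterion in the cubic case}

For clamped anchors of degree three, define
\[
\phi(s)=\sum_{k=1}^3\sum_{i=0}^{3-k}B_i^{3-k}(s)\,r_i^k(s)-3s .
\]
Then $\phi(0)=\phi(1)=0$, and $\phi\equiv0$ for the standard anchors by~\eqref{eq:moments}. For the family~\eqref{eq:SKfamily}, the identity $\phi\equiv0$ reads
\begin{equation}\label{eq:criterion}
2s(1-s)\,r_1(s)+(1-s)\,r_{01}(s,s)+s\,r_{12}(s,s)+r_{012}(s,s,s)=3s-s^2 .
\end{equation}

\begin{theorem}\label{thm:cubic}
Let $\gamma\in C^4([0,1],\M)$ and let the anchors be clamped, with $n=3$. For small $h$, the interpolant $H_h$ is well-defined on $[t,t+h]$ for all $t\in[0,1-h]$. In the retraction chart at $\gamma(t)$,
\begin{equation}\label{eq:leading}
H_h(t+sh)-\gamma(t+sh)=-\frac{h^3}{27}\,s(1-s)\,\phi(s)\,T_{\gamma(t)}(\dot\gamma(t))+O(h^4),
\end{equation}
uniformly in $t$ and $s\in[0,1]$, and the first four $s$-derivatives of the remainder are also $O(h^4)$. The following statements are equivalent:
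\begin{enumerate}[label=(\alph*)]
\item $\phi\equiv0$, or $T_{\gamma(t)}(\dot\gamma(t))=0$ for all $t\in[0,1]$;
\item $\max_t\max_{\tau\in[t,t+h]}d(\gamma(\tau),H_h(\tau))=O(h^4)$;
\item the covariant derivatives of $H_h$ of orders $2,3,4$ are bounded on $[t,t+h]$, uniformly in $t$ and small $h$.
\end{enumerate}
If they fail, the maximal error lies between two positive multiples of $h^3$.
\end{theorem}
\begin{proof}
Let $p=\gamma(t)$ and $v=\dot\gamma(t)$. In the retraction chart at $p$, the control points~\eqref{eq:cubicpoints} are $b_i=ihv/3+O(h^2)$, so $H_h$ is well-defined by Lemma~\ref{lem:cubicterm}. Each $\Delta_i^k(s)$ is an affine combination, with polynomial coefficients, of the differences $b_{j+1}-b_j$. Hence $\Delta_i^k=hv/3+O(h^2)$, also after differentiation in $s$.

Let $H_h^\circ$ be the interpolant with the standard anchors $\bar r_i^k$. It has the same control points. Subtract the two expansions~\eqref{eq:expansion} and use the linearity of $A_p$ in its first argument. This gives
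\begin{align*}
(H_h-H_h^\circ)(t+sh)&=-s(1-s)\sum_{k,i}B_i^{3-k}(s)\,(r_i^k-\bar r_i^k)(s)\,T_p(\Delta_i^k)+O(h^4)\\
&=-\frac{h^3}{27}\,s(1-s)\,\phi(s)\,T_p(v)+O(h^4),
\end{align*}
where the $s$-derivatives of the remainders are $O(h^4)$. By Corollary~\ref{cor:cubic}, the fourth $\tau$-derivative of $H_h^\circ-\gamma$ in the chart is uniformly bounded. This function has double zeros at $t$ and $t+h$. By Rolle's theorem, applied to each component, it is $O(h^4)$ together with its first four $s$-derivatives. This proves~\eqref{eq:leading}.

If (a) holds, then~\eqref{eq:leading} gives (b) and bounds the coordinate derivatives up to order four, which gives (c).

Suppose that (a) fails. By continuity there is $t<1$ with $T_{\gamma(t)}(\dot\gamma(t))\ne0$, and $\chi(s)=s(1-s)\phi(s)$ does not vanish identically. By~\eqref{eq:leading}, the maximal error lies between two positive multiples of $h^3$, so (b) fails. The function $\chi$ has double zeros at $0$ and $1$. It is therefore not a cubic polynomial, and $\chi^{(4)}\not\equiv0$. By~\eqref{eq:leading}, the coordinate derivatives of $H_h$ up to order three are bounded, while
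\[
H_h^{(4)}(t+sh)=-\frac{1}{27h}\,\chi^{(4)}(s)\,T_{\gamma(t)}(\dot\gamma(t))+O(1).
\]
The fourth covariant derivative thus grows like $1/h$, and (c) fails.
\end{proof}

\subsection{The need for affine anchors}

We now prove a converse of Theorem~\ref{thm:main}. One retraction and finitely many curves suffice to detect all anchors that are not affine. On Euclidean $\R^4$, let
\begin{equation}\label{eq:test}
R_x(v)=x+v+(0,0,0,v_1v_2v_3),\qquad \gamma_{lm}(\tau)=(\tau,\tau^{l+1},\tau^{m+1},0),\quad 0\le l,m\le n-1 .
\end{equation}
Here $R_x^{-1}(y)=w-(0,0,0,w_1w_2w_3)$ with $w=y-x$, so that every expression is well-defined.

\begin{theorem}\label{thm:converse}
Let $n\ge3$, and fix $s_0=0$ and $s_1,\dots,s_n\in[0,1]$. For arbitrary anchors of degree $n$, the following statements are equivalent:
\begin{enumerate}[label=(\alph*)]
\item the anchors are affine;
\item for every manifold, retraction and smooth curve $\gamma$, there are RH interpolants at the nodes $t+hs_j$, for all small $h$ and $t\in[0,1-h]$, whose covariant derivatives of each order are bounded on $[t,t+h]$ uniformly in $t$ and $h$;
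\item for the retraction and the curves in~\eqref{eq:test}, the RH interpolants at the nodes $hs_j$ have derivatives of orders up to $2n+2$ that are bounded on $[0,h]$ as $h\to0$.
\end{enumerate}
If the anchors are polynomials, these statements are also equivalent to:
\begin{enumerate}[label=(\alph*),start=4]
\item for every manifold, retraction and $C^{n+1}$ curve, the existence statement and the error bound (i) of Theorem~\ref{thm:main} hold.
\end{enumerate}
\end{theorem}

The proof uses three lemmas. Let $e_l$ be the elementary symmetric polynomial of degree $l$, and let $\Pi$ denote interpolation from $\Pol_n$ at $s_0,\dots,s_n$. With step $(k,i)$ of the algorithm we associate the vector
\[
u_i^k(s)=(\underbrace{0,\dots,0}_{n-k-i},\underbrace{1,\dots,1}_{i},\underbrace{s,\dots,s}_{k-1})\in\R^{n-1}.
\]

\begin{lemma}\label{lem:exact}
In the setting~\eqref{eq:test} with $t=0$, the curve $\gamma_{lm}$ has exactly one RH interpolant $H$ at the nodes $hs_j$. The first three components of $H-\gamma_{lm}$ vanish, and the fourth is
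\begin{equation}\label{eq:exact}
H_4(hs)=\frac{h^{l+m+3}}{n\binom n{l+1}\binom n{m+1}}\,(\psi_{lm}-\Pi\psi_{lm})(s),
\end{equation}
where
\[
\psi_{lm}(s)=s(1-s)\sum_{k,i}B_i^{n-k}(s)\,\big(3r_i^k(s)-1-s\big)\,(e_le_m)\big(u_i^k(s)\big).
\]
\end{lemma}
\begin{proof}
Let $w=y-x$. The first three components of the anchor point in~\eqref{eq:cr} are those of $x+rw$. Therefore $c_r(s;x,y)$ equals $x+sw$ plus the following term in the fourth component:
\begin{equation}\label{eq:teststep}
\big[(s-r)^3+(1-s)r^3-s(1-r)^3\big]w_1w_2w_3=s(1-s)(3r-1-s)\,w_1w_2w_3 .
\end{equation}
In particular, the first three components of $\beta$ follow the Euclidean algorithm and lie in $\Pol_n$. They agree with $hs$, $(hs)^{l+1}$, $(hs)^{m+1}$ at the nodes if and only if they are equal to these polynomials. This determines the first three components of the control points.

By the blossoming principle~\cite{Ramshaw}, the Euclidean de Casteljau point $x_i^k(s)$ of the polynomial $s^{l+1}$ is the value of $e_{l+1}/\binom n{l+1}$ at $n-k-i$ zeros, $i$ ones and $k$ entries $s$. The arguments for $x_i^{k-1}$ and $x_{i+1}^{k-1}$ are $(0,u_i^k)$ and $(1,u_i^k)$, up to order. Their difference is therefore $e_l(u_i^k)/\binom n{l+1}$. Thus, in step $(k,i)$,
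\[
w_1w_2w_3=\frac{h^{l+m+3}}{n\binom n{l+1}\binom n{m+1}}\,(e_le_m)(u_i^k).
\]
The term~\eqref{eq:teststep} created in this step enters $\beta$ with the weight $B_i^{n-k}(s)$. Hence the fourth component of $\beta$ is the multiple of $\psi_{lm}$ that appears in~\eqref{eq:exact}, plus an arbitrary polynomial in $\Pol_n$ determined by the fourth components of the control points. Exactly one such polynomial makes the sum vanish at the nodes.
\end{proof}

For a symmetric polynomial $f$ in $n-1$ variables, define
\[
S_f^k(s)=\sum_{i=0}^{n-k}B_i^{n-k}(s)\,r_i^k(s)\,f\big(u_i^k(s)\big),\qquad S_f=\sum_{k=1}^nS_f^k .
\]

\begin{lemma}\label{lem:degree}
If the anchors on level $k$ have the form~\eqref{eq:affine} and $f$ has total degree at most $\omega$, then $S_f^k\in\Pol_{\omega+1}$.
\end{lemma}
\begin{proof}
The $j$th power sum of the entries of $u_i^k(s)$ is $i+(k-1)s^j$. Writing $f$ in terms of power sums shows that $f(u_i^k(s))$ is a polynomial in $(i,s)$ of total degree at most $\omega$. Multiplication by $r_i^k(s)$ raises the degree by at most one, and the claim follows from~\eqref{eq:moments}.
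\end{proof}

\begin{lemma}\label{lem:rigidity}
If $S_{e_le_m}\in\Pol_{\max\{n-2,\,l+m+1\}}$ for all $0\le l,m\le n-1$, then the anchors are affine.
\end{lemma}
\begin{proof}
Let $f$ be symmetric, of degree at most two in each variable and of total degree at most $\omega$. Then $f$ is a linear combination of products $e_le_m$ with $l+m\le\omega$. Indeed, its lexicographically leading monomial has the form $u_1^2\cdots u_l^2u_{l+1}\cdots u_m$ with $l\le m$. This is the leading monomial of $e_le_m$, so we can subtract a multiple of $e_le_m$ and repeat. The hypothesis therefore gives
\begin{equation}\label{eq:Sf}
S_f\in\Pol_{\omega+1}\qquad\text{for all such $f$, provided that }\omega\ge n-3 .
\end{equation}

We prove~\eqref{eq:affine} by descending induction on $k$. Assume that it holds on all levels $k'>k$, which is no condition for $k=n$. Put $L=k-1$ and $M=n-k$, so that $L+M=n-1$, and write $r_i=r_i^k$. For $0\le j\le M$, define
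\[
f_j(u)=\sum_{\substack{Z\subset\{1,\dots,n-1\}\\ |Z|=L}}\ \prod_{z\in Z}u_z(1-u_z)\cdot e_j\big((u_z)_{z\notin Z}\big).
\]
This polynomial is symmetric, has degree at most two in each variable, and has total degree at most $2L+j$. On a level $k'<k$, every set $Z$ contains the index of an entry $0$ or $1$ of $u_i^{k'}$, so $S_{f_j}^{k'}=0$. On level $k$, only one set $Z$ contributes, and
\[
f_j(u_i^k(s))=\big(s(1-s)\big)^L\binom ij .
\]
On the levels $k'>k$, Lemma~\ref{lem:degree} gives $S_{f_j}^{k'}\in\Pol_{2L+j+1}$.

Let $m\in\{M-2,M-1,M\}$ and $0\le j\le m$. Since $2L+m\ge n-3$, we may apply~\eqref{eq:Sf} with $\omega=2L+m$, and we find $S_{f_j}^k\in\Pol_{2L+m+1}$. A polynomial that equals $s^\alpha(1-s)^{\alpha'}$ times a continuous function on $[0,1]$ is divisible by $s^\alpha(1-s)^{\alpha'}$. We can therefore divide by $(s(1-s))^L$. Taking linear combinations over $j$, we obtain
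\begin{equation}\label{eq:level}
\sum_{i=0}^MB_i^M(s)\,P(i)\,r_i(s)\in\Pol_{m+1}\qquad\text{for all }P\in\Pol_m,\quad m\in\{M-2,M-1,M\},
\end{equation}
where $\Pol_m=\{0\}$ for $m<0$.

For $m=M$, choose $P$ to vanish at all but one of $0,\dots,M$. This gives $B_i^Mr_i\in\Pol_{M+1}$, and by divisibility $r_i(s)=\xi_i+\eta_is$ with constants $\xi_i,\eta_i$.

Next consider the bilinear form
\[
\langle P,P'\rangle=\sum_{i=0}^M(-1)^{M-i}\binom Mi P(i)P'(i)
\]
on functions on $\{0,\dots,M\}$. It is nondegenerate. Being the $M$th forward difference of $PP'$, it vanishes when $\deg P+\deg P'<M$. By counting dimensions, the annihilator of $\Pol_m$ is $\Pol_{M-1-m}$. For $m=M-1$, the coefficient of $s^{M+1}$ in~\eqref{eq:level} is $\langle P,\eta\rangle$ and must vanish. Hence $\eta_i=\nu$ does not depend on $i$. For $m=M-2$, the term $\nu s\sum_iB_i^M(s)P(i)$ lies in $\Pol_{M-1}$ by~\eqref{eq:moments}. The coefficient of $s^M$ in~\eqref{eq:level} is therefore $\langle P,\xi\rangle$, and it must vanish too. Hence $\xi_i$ is an affine function of $i$. When $m<0$, the corresponding conclusion is trivial. This proves~\eqref{eq:affine} on level $k$.
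\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
By Theorem~\ref{thm:main}, (a) implies (b) and (d). By the uniqueness in Lemma~\ref{lem:exact}, (b) implies (c). We show next that (c), and for polynomial anchors also (d), implies
\begin{equation}\label{eq:psidegree}
\psi_{lm}\in\Pol_{\max\{n,\,l+m+3\}}\qquad\text{for all }0\le l,m\le n-1 .
\end{equation}

Assume (c) and let $j=\max\{n,l+m+3\}+1$, so that $j\le2n+2$. By~\eqref{eq:exact}, $H_4^{(j)}(hs)$ is a fixed positive multiple of $h^{l+m+3-j}\psi_{lm}^{(j)}(s)$. The exponent of $h$ is negative, so boundedness forces $\psi_{lm}^{(j)}\equiv0$. This is~\eqref{eq:psidegree}.

Assume (d) with polynomial anchors. Then $\psi_{lm}$ is a polynomial and~\eqref{eq:exact} holds for all real $s$. We may suppose $\delta\le1$. The error bound with $t=0$, the nodes $hs_j$ and $\tau=\delta$ shows that
\[
h^{l+m+3}(\psi_{lm}-\Pi\psi_{lm})(\delta/h)
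\]
stays bounded as $h\to0$. Hence $\psi_{lm}-\Pi\psi_{lm}\in\Pol_{l+m+3}$, and~\eqref{eq:psidegree} follows again.

Finally, divide $\psi_{lm}$ by $s(1-s)$. By~\eqref{eq:psidegree}, the quotient lies in $\Pol_{\max\{n-2,\,l+m+1\}}$. It equals $3S_{e_le_m}$ minus the sum that defines $S_{e_le_m}$ when all anchors are replaced by $1+s$. The latter sum lies in $\Pol_{l+m+1}$ by Lemma~\ref{lem:degree}. Lemma~\ref{lem:rigidity} now gives (a).
\end{proof}

\section{Examples}\label{s:examples}

\subsection{Manifolds and retractions of interest}

Suppose that $R$ is a second-order retraction, that is, every curve $\theta\mapsto R_x(\theta v)$ has zero covariant acceleration at $\theta=0$. By~\eqref{eq:A}, the Christoffel map in the retraction chart at $p$ is then $\Gamma_x(v,v)=-2A_p(x;v)+O(\|x\|^2)$ for fixed $v$. The curve $R_p(\theta v)$ is a straight line in this chart, so
\begin{equation}\label{eq:secondorder}
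\frac{\D^2}{\dd\theta^2}R_p(\theta v)=-2\theta\,T_p(v)+O(\theta^2).
\end{equation}

On the Stiefel manifold with the Euclidean metric, the polar retraction gives the curve $Y(\theta)=(X+\theta V)(I+\theta^2S)^{-1/2}$ with $S=V^\top V$. Its expansion yields
\[
Y''(\theta)=-XS-3\theta VS+O(\theta^2)=-Y(\theta)S-2\theta VS+O(\theta^2).
\]
The matrix $Y(\theta)S$ is normal to the manifold at $Y(\theta)$. Hence the retraction is of second order, and~\eqref{eq:secondorder} shows that $T_X(V)$ is the tangential part of $VV^\top V$. In particular,
\[
\langle T_X(V),V\rangle=\|V^\top V\|_F^2>0\qquad\text{for }V\ne0 .
\]
For this retraction and \emph{every} nonconstant $C^4$ curve, a cubic scheme from~\eqref{eq:SKfamily} therefore has order four if~\eqref{eq:criterion} holds, and order exactly three otherwise.

On an embedded submanifold with the induced metric, such as the fixed-rank manifold, the orthographic retraction gives $Y(\theta)=X+\theta V+Z(\theta)$. Here $Z(\theta)$ is normal at $X$, $Z(0)=Z'(0)=0$, and $Z''(0)=\mathrm{II}(V,V)$ is given by the second fundamental form. This retraction is also of second order, and $\langle Y'',Y'\rangle=\theta\|\mathrm{II}(V,V)\|^2+O(\theta^2)$. By~\eqref{eq:secondorder},
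\[
\langle T_X(V),V\rangle=-\tfrac12\|\mathrm{II}(V,V)\|^2 .
\]
The same dichotomy thus holds for every $C^4$ curve along which $\mathrm{II}(\dot\gamma,\dot\gamma)$ does not vanish identically.

\subsection{Particular anchors}

The scheme RH$^*$ of~\cite[Section~5.2.5]{SK} differs from the RH scheme only by $r_1=0$. It has $\phi(s)=-s(1-s)$, so its error is
\[
\frac{h^3}{27}\,s^2(1-s)^2\,T_{\gamma(t)}(\dot\gamma(t))+O(h^4).
\]
This accounts for the loss of one order and for the growth of the fourth derivative like $1/h$ that were observed there. The anchors
\[
r_{01}(s,s)=(1-r_1)s,\qquad r_{12}(s,s)=1-r_1+r_1s,\qquad r_{012}(s,s,s)=s
\]
with constant $r_1$, reported in the same section to be of order four, satisfy~\eqref{eq:criterion}. The criterion also shows that RH$^*$ can be repaired without additional retractions: it suffices to take $r_{012}(s,s,s)=s(2-s)$. These last anchors are not affine. They have order four on $[t,t+h]$ for every retraction, but by Theorem~\ref{thm:converse} some higher derivative is unbounded for the retraction~\eqref{eq:test}.

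In degree $n\geq3$, it is tempting to use the cheap anchors $0$ and $1$ on all levels but the last:
\[
r_i^k=0\quad(i<n-k),\qquad r_{n-k}^k=1\quad(k<n),\qquad r_0^n(s)=s .
\]
They are clamped, and $\sum_{k,i}B_i^{n-k}r_i^k=s+(s+s^2+\dots+s^{n-1})$ has degree $n-1$. Hence $\psi_{00}$ has degree $n+1$ and differs from $\Pi\psi_{00}$. By Lemma~\ref{lem:exact}, for the retraction~\eqref{eq:test} and the straight line $\gamma_{00}$, the maximal error on $[0,h]$ is a positive constant times $h^3$. Raising the degree brings no gain in order with these anchors, whereas the standard anchors give order $n+1$.

\section{Conclusion}

The fourth-order convergence of the RH scheme holds for every smooth retraction and every $C^4$ curve, with no further hypothesis. It is the cubic case of an error bound that holds in every degree when the anchors are affine. For $n\ge3$, affine anchors are also necessary if all derivatives are to stay bounded for every retraction. For cubic schemes, the identity~\eqref{eq:criterion} and the invariant $T$ determine the order of convergence.

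Two questions remain open. Our constants come from compactness arguments and are not explicit. Also, order $n+1$ on the interval $[t,t+h]$ alone is a weaker property than the uniform bound of Theorem~\ref{thm:main}, and we have classified the anchors with this weaker property only for cubic Hermite interpolation.

\begin{thebibliography}{99}

\bibitem{deBoor} C.~de Boor. Divided differences. \emph{Surv. Approx. Theory} 1 (2005), 46--69.

\bibitem{Boumal} N.~Boumal. \emph{An Introduction to Optimization on Smooth Manifolds}. Cambridge University Press, 2023.

\bibitem{CKS} P.~Crouch, G.~Kun and F.~Silva Leite. The De Casteljau algorithm on Lie groups and spheres. \emph{J. Dynam. Control Systems} 5 (1999), 397--429.

\bibitem{DXY} T.~Duchamp, G.~Xie and T.~Yu. Single basepoint subdivision schemes for manifold-valued data: time-symmetry without space-symmetry. \emph{Found. Comput. Math.} 13 (2013), 693--728.

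\bibitem{HW} H.~Hardering and B.~Wirth. Quartic $L^p$-convergence of cubic Riemannian splines. arXiv:2012.08289, 2020.

\bibitem{JVVV} S.~Jacobsson, R.~Vandebril, J.~van der Veken and N.~Vannieuwenhoven. Approximating maps into manifolds with lower curvature bounds. arXiv:2403.16785, 2024.

\bibitem{JZ} R.~Jensen and R.~Zimmermann. Conditioning and interpolation error bounds for second-order Stiefel retractions with closed-form inverses. arXiv:2608.28073, 2026.

\bibitem{KMSB} K.~A. Krakowski, L.~Machado, F.~Silva Leite and J.~Batista. A modified Casteljau algorithm to solve interpolation problems on Stiefel manifolds. \emph{J. Comput. Appl. Math.} 311 (2017), 84--99.

\bibitem{Leung} S.~Leung. Geodesic interpolation on the Grassmann manifold: GLERP and recursive GIDER interpolants. arXiv:2606.16463, 2026.

\bibitem{NP} E.~Nava-Yazdani and K.~Polthier. De Casteljau's algorithm on manifolds. \emph{Comput. Aided Geom. Design} 30 (2013), 722--732.

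\bibitem{NY} E.~Nava-Yazdani and T.~P.-Y. Yu. On Donoho's Log-Exp subdivision scheme: choice of retraction and time-symmetry. \emph{Multiscale Model. Simul.} 9 (2011), 1801--1828.

\bibitem{PR} F.~C. Park and B.~Ravani. B\'ezier curves on Riemannian manifolds and Lie groups with kinematics applications. \emph{J. Mech. Des.} 117 (1995), 36--40.

\bibitem{PN} T.~Popiel and L.~Noakes. B\'ezier curves and $C^2$ interpolation in Riemannian manifolds. \emph{J. Approx. Theory} 148 (2007), 111--127.

\bibitem{Ramshaw} L.~Ramshaw. Blossoms are polar forms. \emph{Comput. Aided Geom. Design} 6 (1989), 323--358.

\bibitem{SCK} A.~S\'eguin, G.~Ceruti and D.~Kressner. From low-rank retractions to dynamical low-rank approximation and back. \emph{BIT Numer. Math.} 64 (2024), article 25.

\bibitem{SK} A.~S\'eguin and D.~Kressner. Hermite interpolation with retractions on manifolds. arXiv:2212.12259, 2022.

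\bibitem{Stetter} H.~J. Stetter. The defect correction principle and discretization methods. \emph{Numer. Math.} 29 (1978), 425--443.

\bibitem{WD} J.~Wallner and N.~Dyn. Convergence and $C^1$ analysis of subdivision schemes on manifolds by proximity. \emph{Comput. Aided Geom. Design} 22 (2005), 593--622.

\bibitem{Zim} R.~Zimmermann. Hermite interpolation and data processing errors on Riemannian matrix manifolds. \emph{SIAM J. Sci. Comput.} 42 (2020), A2593--A2619.

\end{thebibliography}

\end{document}
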